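# Approximating the most probable outcome of a zero-sum game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive Game Theory assigns a posterior to the joint strategies of a game, and the logit Quantal Response Equilibrium (QRE) has been proposed as an approximation to its mode. I determine the worst-case quality of that approximation in zero-sum games whose players share a finite rationality. Quality is measured by the entropy deficit, which the mode minimizes over the support of the posterior.

With at most $n$ moves per player, the deficit of the QRE is at most $(1+o(1))\ln n/\ln\ln n$ times that of the mode, and this is tight. Given any bound $M>1$ on the ratio of QRE probabilities to uniform ones, I find the best constant exactly. I then show that approximating the deficit of the mode within $(1-\varepsilon)\ln n/\ln\ln n$ is NP-hard, even in two-player zero-sum games. So unless P = NP, no efficiently computable correction improves the QRE's worst-case ratio, even in the leading constant. In general-sum games the QRE has no finite ratio.

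**Keywords:** Predictive Game Theory, Quantal Response Equilibrium, Entropic Prior, Price of Anarchy, Hardness of Approximation

## 1. Introduction

A statistician who has a posterior over the strategies in a game may well want its mode. If she can only compute an equilibrium, she should know how much she loses by reporting that instead, and whether more computation would recover the loss. This paper answers both questions, in the worst case, for zero-sum games.

### 1.1 Background

In the Predictive Game Theory (PGT) of Wolpert (2005, 2008), the prior favors joint strategies of high entropy. The likelihood requires each player to earn what a logit response would earn against the other players' strategies. Every logit QRE (McKelvey and Palfrey (1995)) meets this requirement.

Wolpert (2008) proves that against Nature the QRE is the mode of the posterior, the MAP. He observes that this can fail with several players, gives conditions relating QRE's to local peaks, and derives correction terms. His Proposition 3 implies that the posterior odds of the MAP against a QRE are at most $|X|^\alpha$, where $X$ is the set of joint moves and $\alpha$ is the exponent of the prior. Wolpert and Bono (2014) develop the framework further. I know of no other worst-case comparison of the QRE with the MAP, and of no result on the complexity of the MAP.

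The comparison also has an economic reading. Wolpert et al. (2012) treat the information in a mixed strategy as a cost of computation. At a QRE each player minimizes her own cost subject to a payoff target, whereas the MAP minimizes the total cost subject to all the targets. The ratio of the two totals is thus a price of anarchy (Koutsoupias and Papadimitriou (1999)).

Selecting an optimal Nash equilibrium is NP-hard in general-sum games (Gilboa and Zemel (1989)). In two-player zero-sum games, however, both the QRE and the maximum-entropy Nash equilibrium solve convex programs. The closest hardness result I know concerns optimal commitment against a logit opponent. Milec et al. (2021) show that this problem is nonconcave in zero-sum matrix games and NP-hard in zero-sum extensive-form games.

### 1.2 Approach of this paper

Let $J(q)$ be the amount by which the entropy of $q$ falls short of the maximum. Where it is nonzero, the posterior is proportional to $e^{-\alpha J(q)}$. I compare the QRE $q^*$ with a MAP $\hat q$ through the ratio $J(q^*)/J(\hat q)$, which does not depend on $\alpha$. The results concern the global mode rather than other local peaks. Except in Sec. 5, games are zero-sum and all players have the same rationality $b\in(0,\infty)$.

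Sec. 3 bounds the ratio by an explicit function $\rho(M)$ whenever no QRE probability exceeds $M$ times the uniform one. The bound is best possible for every $M>1$. It follows that the worst ratio with $n$ moves per player is $(1+o(1))\ln n/\ln\ln n$, however many players there are.

Sec. 4 shows that $\ln n/\ln\ln n$ is also the threshold for polynomial-time approximation of $J(\hat q)$ in two-player games, unless P = NP. The hard games have $b=1$ and payoffs of size at most $n^\varepsilon$, and the gap survives perturbation of the payoffs. The same games show that the MAP is NP-hard to locate within total variation distance $1/2-\varepsilon$.

Sec. 5 treats unequal rationalities, large weakly coupled games and general-sum games.

### 1.3 Notation

Player $i$ has a finite move set $X_i$, a utility $u^i$ and a mixed strategy $q_i$. I write $X=\prod_iX_i$ and $q=\prod_iq_i$. Her **environment** is $U^i_q(x_i)=\mathbb E_{q_{-i}}(u^i\mid x_i)$. With $S$ the Shannon entropy, the **deficit** is
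$$J(q)=\ln|X|-S(q)=\sum_iJ(q_i),\qquad J(q_i)=\ln|X_i|-S(q_i).$$

The logit distribution of a function $f$ is $\mathcal L_{f,b}\propto e^{bf}$, and its **Boltzmann utility** is $K(f,b)=\mathcal L_{f,b}\cdot f$. I abbreviate $K(f,1)$ to $K(f)$.

A bar denotes a density relative to the uniform distribution: $\bar q_i=|X_i|q_i$. For functions $f_i$ on $X_i$, let $\langle f\rangle=\sum_i|X_i|^{-1}\sum_{x_i}f_i(x_i)$. Then
$$J(q)=\langle\phi(\bar q)\rangle,\qquad\text{where }\phi(z)=z\ln z-z+1\ge0 .$$

A two-player zero-sum game is given by the row player's payoff matrix $A$. Its environments are $Aq_2$ and $-A^Tq_1$.

## 2. Mathematical Background

### 2.1 The QRE in zero-sum games

A QRE is a joint strategy with $q^*_i=\mathcal L_{U^i_{q^*},b}$ for all $i$. One exists by Brouwer's theorem.

I call a game **zero-sum** if $\sum_iu^i\equiv0$ and each $u^i$ is a sum of terms involving $x_i$ and one other player's move. These are the zero-sum polymatrix games, and they include all two-player zero-sum games. For any joint strategies $p$ and $q$ of such a game,
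$$\sum_i(q_i-p_i)\cdot(U^i_q-U^i_p)=0. \tag{1}$$
Indeed, total expected utility along the segment from $p$ to $q$ is a polynomial that vanishes identically, and the left side is its quadratic coefficient.

For two QRE's, Eq. 1 reads $\sum_i(q_i-p_i)\cdot\ln(q_i/p_i)=0$, so the QRE is unique. Such arguments are standard for entropy-regularized games (see, e.g., Cen et al. (2021)).

### 2.2 The posterior

The posterior of Wolpert (2008, Eq. 12) is proportional to $e^{\alpha S(q)}$ on the set
$$\mathscr I_b=\{q:\ q_i\cdot U^i_q=K(U^i_q,b)\ \text{ for all } i\}, \tag{2}$$
and vanishes elsewhere. I take $\alpha>0$. The set $\mathscr I_b$ is compact and contains every QRE. A MAP $\hat q$ is a minimizer of $J$ on it, so $J(\hat q)\le J(q^*)$.

### 2.3 Elementary bounds

For a function $f$ on $n$ points, $K(f+c)=K(f)+c$ for constants $c$, and
$$K(f)\ge\frac1n\sum_xf(x),\qquad K(f)\ge\max f-\ln n. \tag{3}$$
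The first bound holds because $K(f,b)$ is nondecreasing in $b$. The second follows from $K(f)=\ln\sum_xe^{f(x)}-S(\mathcal L_{f,1})$.

The deficit is convex in $(q_1,\dots,q_N)$. Since $S(q_i)\le\ln2+(1-q_i(x_i))\ln|X_i|$, every move $x_i$ satisfies
$$J(q)\ge q_i(x_i)\ln|X_i|-\ln2. \tag{4}$$

### 2.4 Independent sets and expander walks

The reduction in Sec. 4 uses two known results.

**Independent sets** (Khot et al. (2017, 2023)). For every constant $\delta>0$, it is NP-hard to distinguish graphs with an independent set of density at least $1-1/\sqrt2-\delta$ from graphs whose independent sets all have density at most $\delta$. I only need density $1/4$ in the first case.

**Expanders** (Gabber and Galil (1981); see Hoory et al. (2006)). For every perfect square $m$ there is an explicit 8-regular multigraph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.

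An even power of this graph has constant degree $d=d(\delta)$, and its transition matrix $B$ has all nontrivial eigenvalues in $[0,\delta]$. For a vertex set $T$ of density $\beta$, the fraction $\omega(T)$ of $k$-vertex walks that stay in $T$ satisfies
$$\beta^k\le\omega(T)\le(\beta+\delta)^k. \tag{5}$$

This is a form of the estimate of Alon et al. (1995). To check it, let $B_T$ be the principal submatrix on $T$, and let $\xi$ be the constant unit vector on $T$. Then $\omega(T)=\beta\,\xi\cdot B_T^{k-1}\xi$. The eigenvalues of $B_T$ lie in $[0,\beta+\delta]$, which gives the upper bound. Also $\xi\cdot B_T\xi\ge\beta$, so Jensen's inequality gives the lower bound.

## 3. The QRE as an approximation to the MAP

### 3.1 The constant

**Definition 1** *For $z>0$ let $w=w(z)>0$ solve $we^{w-1}=z$, and put $\psi(z)=z(\ln w+1-1/w)$. For $M>1$ put*
$$y_M=\frac{\psi(M)}{\ln M},\qquad \rho(M)=\frac{\phi(M)}{\phi(y_M)}.$$

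**Lemma 2** *For all $z>0$,*
$$\psi(z)=z\ln z+\min_{r>0}\,(r-z)\ln r,$$
*with the minimum at $r=z/w$. Moreover $\psi(1)=0$, $\psi'(1)=1$ and $z\psi''(z)=1/(1+w)$. For $M>1$ we have $1<y_M<M$. Finally, $\rho(M)\to16/9$ as $M\to1$, and $\rho(M)\sim\ln M/\ln\ln M$ as $M\to\infty$.*

**Proof** The function $(r-z)\ln r$ is strictly convex in $r$. Its derivative $\ln r+1-z/r$ vanishes at $r=z/w=e^{w-1}$, and substituting gives the formula for $\psi$. Differentiating gives $\psi'=1+\ln w$. Since $zw'=w/(1+w)$, we get $z\psi''=1/(1+w)$.

By convexity, $\psi(M)\ge M-1>\ln M$. The minimum over $r$ is negative when $z=M$, so $\psi(M)<M\ln M$. Hence $1<y_M<M$.

Near 1 we have $\psi(1+t)=t+t^2/4+O(t^3)$, so $y_{1+t}=1+3t/4+O(t^2)$. Since $\phi(1+t)\sim t^2/2$, the first limit follows. As $M\to\infty$ we have $w\sim\ln M$ and $y_M\sim M\ln\ln M/\ln M$. Thus $\phi(y_M)\sim M\ln\ln M$, while $\phi(M)\sim M\ln M$. **QED.**

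The same minimization arises in computing symmetrized Kullback-Leibler centroids (Veldhuis (2002)). The function $\rho$ grows slowly; for example, $\rho(10^6)\approx4.5$.

### 3.2 The upper bound

As in Roughgarden's (2003) analysis of selfish routing, the bound reduces to an inequality in one variable, and the equality case suggests the worst game.

**Theorem 3** *Consider a zero-sum game with common rationality $b$. Let $M>1$, and suppose that $\bar q^*_i(x_i)\le M$ for all $i$ and $x_i$. Then every $q\in\mathscr I_b$, and in particular every MAP, satisfies*
$$J(q^*)\le\rho(M)\,J(q).$$

**Proof** Write $p=q^*$, and let $r_i=\mathcal L_{U^i_q,b}$. Up to additive constants, $bU^i_p=\ln\bar p_i$ and $bU^i_q=\ln\bar r_i$. So Eqs. 1 and 2 give
$$\langle(\bar q-\bar p)(\ln\bar r-\ln\bar p)\rangle=0,\qquad\langle(\bar q-\bar r)\ln\bar r\rangle=0 .$$
Eliminating $\langle\bar q\ln\bar r\rangle$ and applying Lemma 2,
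$$\langle\bar q\ln\bar p\rangle=\langle\bar p\ln\bar p+(\bar r-\bar p)\ln\bar r\rangle\ge\langle\psi(\bar p)\rangle. \tag{6}$$

Define $\mu\in(0,1)$ by $M^\mu=y_M$, and put $F(z)=\mu\psi(z)+1-z^\mu$. For $y\ge0$ and $z>0$,
$$\phi(y)\ge\mu y\ln z+1-z^\mu,$$
because the right side is the tangent to $\phi$ at $y=z^\mu$. Together with Eq. 6 this gives $J(q)\ge\langle F(\bar p)\rangle$.

It therefore suffices to show that $D=F-\phi/\rho(M)$ is nonnegative on $(0,M]$. We have $D(1)=D'(1)=0$. Also $F(M)=y_M\ln y_M+1-y_M=\phi(y_M)$, so $D(M)=0$. Two applications of Rolle's theorem give a point $z_0\in(1,M)$ with $D''(z_0)=0$. Now
$$zD''(z)=\frac{\mu}{1+w(z)}+\mu(1-\mu)z^{\mu-1}-\frac1{\rho(M)}$$
is strictly decreasing. So $D$ is convex on $(0,z_0]$, where it lies above its tangent at 1, which is zero. On $[z_0,M]$ it is concave and nonnegative at both endpoints. **QED.**

### 3.3 The bound is sharp

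**Theorem 4** *For every $M>1$ and $b>0$, the constant $\rho(M)$ in Thm. 3 cannot be lowered, even for two-player zero-sum games in which the column player has two moves.*

**Proof** Fix $y\in(y_M,M)$ and let $s=M/w(M)\in(1,M)$. Put
$$c_1=(y-s)\ln s,\qquad c_2=(M-y)\ln(M/s).$$
Then $c_2>0$, and Lemma 2 gives $c_1-c_2=y\ln M-\psi(M)>0$.

Take $j^2$ rows and write $\epsilon=1/j$. For $\tau\in[c_1/2,2c_1]$, define three distributions on the rows by their densities:

| | $\bar p_1$ | $\bar q_1$ | $\bar r_1$ |
|---|---|---|---|
| $j$ rows | $M$ | $y$ | $s$ |
| one further row | $\epsilon$ | $1$ | $e^{-\tau/\epsilon}$ |

On the remaining rows each density equals the constant $1+O(\epsilon)$ that normalizes it. Let $v=\ln(p_1/r_1)$. As $j\to\infty$, uniformly in $\tau$,
$$(q_1-r_1)\cdot\ln\bar r_1=\epsilon\,(c_1-\tau+o(1)),\qquad(p_1-q_1)\cdot v=\epsilon\,(c_2-\tau+o(1)).$$
The remaining rows contribute only $O(\epsilon^2)$ to each expression.

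By continuity, some $\tau=c_1+o(1)$ makes the first expression exactly zero. The second is then negative and tends to zero. So there is a $t\in(0,1)$, tending to zero, with
$$(p_1-q_1)\cdot v=-t\operatorname{artanh}t.$$
Put $g=(v-q_1\cdot v)/t$. Then $q_1\cdot g=0$ and $p_1\cdot g=-\operatorname{artanh}t$. Define a game with columns $+$ and $-$ by
$$bA(x,\pm)=\ln\bar r_1(x)\pm g(x).$$

Let $p_2(\pm)=(1\pm t)/2$. Then $bAp_2=\ln\bar p_1+\text{const}$, so $p_1$ is the logit response to $p_2$. The logit response to $p_1$ is proportional to $e^{\pm\operatorname{artanh}t}$, which is $p_2$. Thus $p$ is the QRE, and its densities are at most $M$ for large $j$.

Let $q_2$ be uniform. Then $bAq_2=\ln\bar r_1$, so the choice of $\tau$ gives the row player's condition in Eq. 2. The column player is indifferent against $q_1$, so her condition holds too. Hence $q\in\mathscr I_b$, and
$$J(q^*)\ge\epsilon\,\phi(M),\qquad J(\hat q)\le J(q)=\epsilon\,\phi(y)+O(\epsilon^2).$$
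Let $j\to\infty$ and then $y\to y_M$. **QED.**

Those games have far more than $M$ rows. The next example is extremal in terms of the number of rows, and it is the model for the reduction in Sec. 4.

**Example 1** Let $b=1$, let $n$ be large, and put $\lambda=\ln\ln n$, $\ell=\ln(n\lambda)$ and $h=\ln(\lambda\ell)$. There are two columns and $n$ rows:

- One *prize* row pays $\ell$ in both columns.
- $\lfloor n/2\rfloor$ *decoy* rows pay $h$ in column 1 and $-h$ in column 2.
- The other rows are *safe* and pay 0.

Column 2 is weakly dominant, so it has probability at least $1/2$ at the QRE. The decoys then earn at most 0, and the prize has probability at least $1-1/\lambda$. By Eq. 4, $J(q^*)\ge(1-o(1))\ln n$.

Now let $q_2$ be column 1. The decoys attract nearly all of the logit distribution, and $\kappa=K(Aq_2)$ satisfies
$$0\le\kappa\le h+\frac{\ell e^\ell}{\lfloor n/2\rfloor e^h}\le h+3.$$
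Let $q_1$ choose the prize with probability $\kappa/\ell$, and otherwise a uniformly random safe row. The row player earns $\kappa$ and the column player is indifferent, so $q\in\mathscr I_1$. By convexity, $J(q)\le\kappa+\ln3+\ln2\le(1+o(1))\ln\ln n$.

So the posterior odds of the MAP against the QRE are $|X|^{\alpha(1-o(1))}$. By Eq. 4 every MAP gives the prize probability $o(1)$, while the QRE gives it probability $1-o(1)$.

**Corollary 5** *Over zero-sum games with a common rationality and at most $n$ moves per player, the supremum of $J(q^*)/J(\hat q)$ is $(1+o(1))\ln n/\ln\ln n$. Over zero-sum games of any size in which each utility has range at most 1, the supremum is $(1+o(1))\,b/\ln b$ as the common rationality $b\to\infty$.*

**Proof** For the upper bounds use Thm. 3, with $M=n$ and $M=e^b$ respectively. Ex. 1 gives the first lower bound. For the second, take the largest $n$ with $\ell+h\le b$ in Ex. 1 and divide the payoffs by $b$. Then $\ln n=(1-o(1))b$. **QED.**

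## 4. The limits of correcting the QRE

In Ex. 1 the column player lowers the Boltzmann utility by making many decoys attractive at once. I now arrange that she can do so only by finding a large independent set.

### 4.1 The hard games

**Theorem 6** *Fix $\varepsilon\in(0,1/2)$ and let $b=1$. Consider integer matrices $A$ with $n$ rows, at most $n^\varepsilon$ columns, and entries of absolute value at most $n^\varepsilon$. It is NP-hard to distinguish the following two cases, each asserted for every zero-sum game $A'$ whose entries are within $1/10$ of those of $A$.*

*i) Every MAP has $J(\hat q)\le(1+\varepsilon)\ln\ln n$ and gives row 1 probability at most $\varepsilon$.*

*ii) Every $q$ with $q_i\cdot U^i_q\ge K(U^i_q)-1$ for $i=1,2$ has $J(q)\ge(1-\varepsilon)\ln n$ and gives row 1 probability at least $1-\varepsilon$. In particular this holds on the whole support of the posterior.*

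**Proof** Fix an integer $a>3/\varepsilon$ and put $\delta=e^{-a-3}/2$. Start with a graph that either has an independent set of density $1/4$ or has none of density above $\delta$. If it has $m_0$ vertices, replace it by $4m_0$ disjoint copies. The resulting graph $(V,E)$ satisfies the same alternative, and $m=|V|$ is a perfect square divisible by 4. Put the $d$-regular expander of Sec. 2.4 on $V$. Throughout, $m$ is large and implied constants may depend on $a$.

*The construction.* Choose an integer $k$ with $0\le k-(\ln\ln m)/a\le2$, and set
$$h=(a+3)k,\qquad R=m^{2a}d^{k-1},\qquad L=\ln R.$$
Choose an integer $\ell$ with $0\le\ell-L-k\le2$, and set $H=3(h+1)$ and $\Gamma=2\ell kH$.

The columns are the vertices. Write $t_v=(m/4)\,q_2(v)$. Since $q_2$ sums to 1, any affine function of $t$ is the expected payoff of some row. The rows are as follows, with the prize as row 1.

| Rows | Expected payoff |
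|---|---|
| one prize | $\ell$ |
| $R$ safe rows | $0$ |
| $m^{2a-1}$ decoys for each expander walk $(v_1,\dots,v_k)$ | $h+H\sum_{j}(t_{v_j}-1)$ |
| a guard for each $v\in V$ | $\Gamma(t_v-1)$ |
| a guard for each $vv'\in E$ | $\Gamma(t_v+t_{v'}-1)$ |

There are $R$ decoys and fewer than $m^2$ guards, so $2R\le n\le3R$. The entries are integers of size at most $m(\ln m)^{O(1)}\le n^\varepsilon$, and $m\le n^\varepsilon$. Since $R=m^{2a}(\ln m)^{O(1)}$, the construction takes polynomial time. Note that
$$\ln n+k-2\le\ell=(1+o(1))L=O(\ln m),\qquad h=(1+3/a+o(1))\ln\ln n .$$
Write $U=Aq_2$ and $U'=A'q_2$. They differ by at most $1/10$ in each row.

*Small independent sets give case (ii).* I first claim that for every $q_2$,
$$K(U')\ge(1-1/a-o(1))\,L. \tag{7}$$
If some guard has $U>2\ell$, this follows from Eq. 3.

Otherwise $t_v\le1+1/(kH)$ for every vertex, and $t_v+t_{v'}\le4/3$ for every edge. So $T=\{v:t_v>2/3\}$ is independent, and Eq. 5 gives $\omega(T)\le(2\delta)^k=e^{-h}$. Every decoy has $U\le h+1$. A decoy whose walk is not contained in $T$ has $U\le h+1-H/3=0$. Hence $\sum e^U$ over the decoys is at most $(1+e)R$.

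The same sum over the safe rows is $R$. Over the guards with $U\le(1-1/a)L$ it is at most $m^2R^{1-1/a}\le R$. The prize has $e^U\ge e^kR$, so these three groups together have probability at most
$$e^{1/5}(3+e)e^{-k}=o(1)$$
under $\mathcal L_{U',1}$. Every other row has $U'\ge(1-1/a)L-1/10$. Rows with negative $U'$ contribute at least $-1$ to $K(U')$, since $xe^x\ge-1$ and $\sum e^{U'}\ge n$. This proves Eq. 7.

Now let $q$ satisfy the two inequalities in (ii), and let $\upsilon$ be uniform on the columns. The column player's inequality and the first bound in Eq. 3 give
$$q_1\cdot A'\upsilon\ge q_1\cdot A'q_2-1.$$
The row player's inequality then gives $q_1\cdot A'\upsilon\ge K(U')-2$.

Against $\upsilon$ we have $t\equiv1/4$, and every row of $A$ but the prize earns at most 0. Therefore $\ell\,q_1(\text{prize})\ge K(U')-3$. By Eq. 7 the prize has probability at least $1-1/a-o(1)$. Eq. 4 completes case (ii).

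*A large independent set gives case (i).* Let $T$ be independent with $|T|=m/4$, and let $q_2$ be uniform on $T$. Then $t$ is the indicator of $T$, and $J(q_2)=\ln4$.

Every row but the prize has $U\le h$. By Eq. 5, at least $4^{-k}R\ge e^{-2k}R$ decoys have $U=h$. So under $\mathcal L_{U',1}$ the prize has probability at most
$$\frac{e^{1/5}e^\ell}{e^{-2k}Re^h}\le e^{3-ak}\le\frac{e^3}{\ln m}.$$
Together with Eq. 3, this shows that $\kappa=K(U')$ satisfies $1\le\kappa\le h+O(1)$.

It remains to find a $q_1$ of small deficit that satisfies both conditions of Eq. 2 exactly. For $\sigma\in[-1,1]$, put mass $4|\sigma|/(m\Gamma)$ on the guard of each $v\notin T$ if $\sigma\ge0$, and on the guard of each $v\in T$ if $\sigma<0$. This uses mass at most $3/\Gamma$. Put mass $\theta\in[0,1/2]$ on the prize, and spread the rest uniformly over the safe rows. Then
$$q_1\cdot U=\theta\ell-3\max(\sigma,0).$$

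The perturbed payoff $q_1\cdot U'$ is affine and strictly increasing in $\theta$. It is below $\kappa$ at $\theta=0$ and above $\kappa$ at $\theta=1/2$. So the row player's condition determines a unique $\theta(\sigma)$. This function is continuous, and $\theta(\sigma)\ell\le\kappa+4$.

Up to an additive constant, the column player's environment is a function $f$ within $1/10$ of $-\sigma\mathbf 1_{V\setminus T}$. In particular $|q_2\cdot f|\le1/10$.

- At $\sigma=-1$, Eq. 3 gives $K(f)\ge3/4-1/10$.
- At $\sigma=1$, the set $V\setminus T$ has logit probability at least $3/(3+e^{6/5})>2/5$, so $K(f)\le1/10-2/5$.

Thus $q_2\cdot f-K(f)$ changes sign. It is continuous in $\sigma$, so it vanishes somewhere, and there $q\in\mathscr I_1$. By convexity,
$$J(q)\le(3/\Gamma+\theta)\ln n+\ln(n/R)+\ln4\le h+O(1).$$
Every MAP has deficit at most this. By Eq. 4, it gives the prize probability $o(1)$. **QED.**

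Since Thm. 6 covers all nearby matrices, the hardness does not depend on ties among payoffs.

### 4.2 The approximation threshold

**Corollary 7** *Consider two-player zero-sum games with rational payoffs, a common rational $b>0$, and at most $n\ge2$ moves per player. From the QRE one can compute in polynomial time a number between $J(\hat q)$ and $(1+1/n)\rho(n)J(\hat q)$. Unless P = NP, for no fixed $\varepsilon>0$ can a polynomial-time algorithm always output*

*i) a number between $J(\hat q)$ and $(1-\varepsilon)\dfrac{\ln n}{\ln\ln n}J(\hat q)$; or*

*ii) a joint strategy within total variation distance $1/2-\varepsilon$ of some MAP.*

**Proof** Either output would separate the two cases of Thm. 6, applied with a smaller $\varepsilon$.

For the positive claim, by Thm. 3 it suffices to compute $J(q^*)$ with small relative error. The strategy $q^*_1$ is the stationary point of the strongly concave function $S(q_1)-\ln\sum_ye^{-b(A^Tq_1)(y)}$, and likewise for $q_2^*$. So the ellipsoid method (Grötschel et al. (1988)) finds $q^*$, and hence $J(q^*)$, to polynomially many bits in polynomial time.

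If all row averages of $A$ agree and all column averages agree, then $J(q^*)=0$. Otherwise the logit response map moves the uniform joint strategy by at least $2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. That map fixes $q^*$ and has Lipschitz constant $O(b\max|A|)$ in the $\ell_1$ norm. So $q^*$ is at least $2^{-\mathrm{poly}}$ from uniform, and Pinsker's inequality gives $J(q^*)\ge2^{-\mathrm{poly}}$. Polynomially many bits therefore suffice. **QED.**

### 4.3 The posterior over moves

PGT also predicts through the posterior mean $P(x\mid\mathscr I)=\int dq\,q(x)P(q\mid\mathscr I)$. The set $\mathscr I_b$ can have Lebesgue measure zero, so this integral needs a convention. Here I require Eq. 2 only up to a fixed tolerance $\eta\in(0,1]$, and use Lebesgue measure.

**Corollary 8** *Fix $\eta$ and $\varepsilon\in(0,1/2)$. For two-player zero-sum games with at most $n$ moves per player, $b=1$ and $\alpha\ge13n/\varepsilon$, it is NP-hard to compute $P(x\mid\mathscr I)$ within total variation distance $1/2-\varepsilon$.*

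**Proof** Apply Thm. 6 with $\varepsilon/2$. In case (ii), the posterior mean gives row 1 probability at least $1-\varepsilon/2$.

In case (i), shrink the product of the two simplices toward $\hat q$ by the factor $n^{-3}$. The image has relative volume at least $n^{-6n}$, and by convexity $J=o(\ln n)$ on it. The gradient of $K$ at $f$ has components $\mathcal L_{f,1}(x)(1+f(x)-K(f))$, so its $\ell_1$ norm is at most $1+\max f-\min f$. The payoffs are at most $\sqrt n$ in size, so Eq. 2 holds on the image up to $O(n^{-2})\le\eta$.

By Eq. 4, the strategies giving row 1 probability above $\varepsilon/2$ therefore have posterior mass at most $n^{6n-\alpha(\varepsilon/2-o(1))}=o(1)$. So the posterior mean gives row 1 probability at most $\varepsilon/2+o(1)$. **QED.**

## 5. Other classes of games

**Unequal rationalities.** Suppose the players of a zero-sum game have rationalities $b_i\in(0,\infty)$. Give player $i$ weight $1/b_i$ in $\langle\cdot\rangle$. The proof of Thm. 3 then yields
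$$\sum_i\frac{J(q^*_i)}{b_i}\le\rho(M)\sum_i\frac{J(q_i)}{b_i}$$
on the support of the posterior. The unweighted bound loses at most a factor $\max_ib_i/\min_ib_i$.

**Many weakly coupled players.** Wolpert (2005) suggests that the QRE typically approximates the MAP better as the number of players grows. In the worst case it does not. Given a matrix $A$, take $\nu$ row players and $\nu$ column players, and let every row player play $A/\nu$ against every column player. One player's effect on another's environment is then $O(1/\nu)$.

Copying a joint strategy of $A$ to all players preserves the environments and multiplies the deficit by $\nu$. Copies of the QRE form the QRE, and copies of a MAP lie in the support. So for every $\nu$ the ratio $J(q^*)/J(\hat q)$ is at least that of $A$.

**General-sum games.** Without the zero-sum assumption no finite ratio holds, even with three moves per player.

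**Example 2** Let $b=1$, $x_1\in\{1,2,3\}$ and $x_2\in\{-1,1\}$. With $f=(1,-1,0)$, $g=(1,1,-2)$ and $\lambda$ large, put
$$u^1=\lambda f(x_1)\,x_2,\qquad u^2=(\lambda+\lambda^2g(x_1))\,x_2 .$$
Every logit response of player 1 is proportional to $(e^s,e^{-s},1)$ for some $s$, and so has $\mathbb E(g)\ge0$. At any QRE, therefore, $\mathbb E(x_2)\ge\tanh\lambda$. As $\lambda\to\infty$, all QRE's converge to the joint move $(1,1)$, and their deficits tend to $\ln|X|$.

Now let $q_2$ be uniform and $q_1=1/3-g/(6\lambda)$. Both players are indifferent, so $q\in\mathscr I_1$, and $J(q)=O(\lambda^{-2})$. The ratio of deficits is thus unbounded. The posterior odds of the MAP against every QRE tend to $|X|^\alpha$, so the bound in Proposition 3 of Wolpert (2008) cannot be improved here, even for QRE's.
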